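# Small-Group Knowledge Sharing in Gaussian Multi-task Learning: Approaching the Oracle without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Highlights

- When each piece of Gaussian shared knowledge involves a bounded number of tasks, a polynomial-time learner approaches the in-sample accuracy of an oracle that knows the task relationship.
- The sharing groups are unknown and the designs are arbitrary. Polylogarithmically many samples per task suffice when each task's exclusive part has bounded $l_1$-norm.
- The regret is optimal up to logarithmic factors, in the worst case over designs, when there are at least as many tasks as samples per task.

## Abstract

Informative relationship learning splits the parameters of $m$ tasks into a shared part, governed by a task covariance $\Omega$, and an exclusive part $P$. We ask whether an efficient learner can predict nearly as well as an oracle that knows $\Omega$ and $P$. We work in the Gaussian linear model with known noise variance. The matrix $\Omega$ is a sum of positive semidefinite terms involving at most $k$ tasks each, or a difference of two such sums with cancellation at most $R$. The matrix $P$ lies in an exclusive Lasso ball of radius $r$. Given $k,R,r$ and a bound on the signal-to-noise ratio, our algorithm has expected in-sample regret $\tilde O(R\sqrt{kmN}+r\sqrt N)$ from $N$ samples in total. It runs in polynomial time for each fixed $k$. The designs need only be normalized, $\Omega$ may be singular, and the dimension and the signal-to-noise ratio enter the regret only through logarithms. A lower bound for orthogonal designs matches the rate up to logarithms when there are at least as many tasks as samples per task.

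**Keywords:** Multi-task Learning, Relationship Learning, Sparse Learning, Minimax Regret

## 1. Introduction

Multi-task learning (MTL) improves prediction by letting related tasks use each other's data [2]. Since the relations are seldom known, many methods describe them by a task covariance $\Omega$ and learn it together with the task parameters [3, 4, 5].

Chang et al. [1] refine this approach in two ways. They write the parameter matrix as $W=H+P$, where $\Omega$ governs only the shared part $H$ and an exclusive Lasso controls $P$. They also ask for a sparse $\Omega$, because in a large collection each task should help only a few others. Their error bounds assume a restricted eigenvalue condition, and no true relationship matrix appears in them. The question behind the model therefore remains: *can a learner find the shared knowledge among many tasks, and gain as much from it as if the relationship had been given?*

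However, this question has three difficulties. First, there are about $m^2$ candidate relations, so a bound that counts parameters is vacuous when tasks have fewer than $m$ samples each. Second, sharing is most valuable when $\Omega$ is nearly singular, and there small entrywise errors can destroy the gain. Third, when the designs differ, the responses form a single correlated Gaussian vector. It cannot in general be split into independent copies, so an iterative method must reuse the same data.

In this paper, we answer the question for knowledge shared in small groups. The contributions are as follows.

- We introduce a convex class of sparse relationships. It contains every covariance built from groups of at most $k$ tasks, whatever their number, overlap or strength.
- We give an algorithm, polynomial for fixed $k$, whose regret against the Gaussian oracle is $\tilde O(R\sqrt{kmN}+r\sqrt N)$ for all normalized designs (Theorem 1). For pairwise sharing with $P=0$, the excess error per sample is $\tilde O(n^{-1/2})$ with $n$ samples per task.
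- We show that the dependence on $k,R,m,N$ and $r$ is optimal up to logarithms on orthogonal designs with $n\le m$ (Theorem 2).

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|P\|_{1,2}=(\sum_i\|P_i\|_1^2)^{1/2}$, where $P_i$ is the $i$-th column. For positive definite matrices of order $n$, Stein's loss is
$$D(A,A')=\operatorname{tr}(A'^{-1}A)-\log\det(A'^{-1}A)-n .$$
It is twice the Kullback–Leibler divergence between the centred Gaussians. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2. Related work

### 2.1. Multi-task relationship learning

Convex formulations for learning $\Omega$ appear in [3, 6], and sparse versions in [1, 4, 7]. These works do not compare their predictor with the Bayes rule of the true $\Omega$. Solnon et al. [8] prove an oracle inequality for choosing a task matrix under a common design. Balasubramanian et al. [9] relate prediction to covariance estimation in a random effects model with joint feature sparsity. Kim [10] removes eigenvalue lower bounds when tasks are pulled towards a common parameter.

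### 2.2. Structured covariance estimation

Optimal rates for sparse covariances under Stein's loss assume independent copies and eigenvalue bounds [11]. Likelihood methods for linear covariance models are known to behave well when the sample size exceeds a multiple of the dimension [12]. Finite-sample bounds for two variance components are given in [13]. Closest in spirit is Soloff et al. [14], who obtain a square-root rate without eigenvalue bounds. They use independent copies and constrain the precision matrix, which makes the likelihood problem convex.

We know of no published efficient method whose regret per sample vanishes for arbitrary designs and polylogarithmic sample sizes, even for pairwise sharing with $P=0$.

Our method draws on several known ideas. Factor width is due to [15], and reweighted convex fits of Gaussian priors appear in [17]. We use Stein's identity [18] and estimate a Jacobian with a random probe, as in [19]. Noise and short descriptions are the standard protections against data reuse [20]. The bound on the Fisher information of a short message follows [21], and spectral sparsification is from [22].

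## 3. Methods

### 3.1. Proposed Methods

Task $i$ has a design $X_i\in\mathbb R^{d\times n_i}$ and a response $y_i\in\mathbb R^{n_i}$, with $n_i\ge1$. Stack the responses into $y\in\mathbb R^N$. Let $\alpha=\max_i\|X_i\|^2>0$, and define
$$\mathcal X(\Omega)=\alpha^{-1}\big[\Omega_{ij}X_i^\top X_j\big]_{i,j\le m},\qquad V(\Omega)=I+\mathcal X(\Omega),\qquad \mu(P)=(X_i^\top P_i)_{i\le m}.$$
The linear map $\mathcal X$ preserves the semidefinite order, and $\mathcal X(I)\preceq I$.

For $1\le k\le m$, let $\mathcal F_k$ be the cone of sums of matrices $\omega\omega^\top$, where each $\omega\in\mathbb R^m$ has at most $k$ nonzero entries. Each term is one piece of knowledge shared by at most $k$ tasks. For $R\ge1$, define
$$\mathcal C_{k,R}=\big\{\Omega\succeq0:\ \Omega=\Omega_+-\Omega_-,\ \ \Omega_\pm\in\mathcal F_k,\ \ \Omega_++\Omega_-\preceq R(I+\Omega)\big\}.$$
This set is closed and convex, and it is stable under adding elements of $\mathcal F_k$. For $\kappa\ge1$ and $r\ge0$, put
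$$\mathcal K=\{\Omega\in\mathcal C_{k,R}:\Omega\preceq\kappa I\},\qquad \mathcal P=\{P:\|P\|_{1,2}\le r\}.$$

**Proposition 1.**

(i) *The class $\mathcal C_{k,1}$ contains every $UU^\top$ in which the columns of $U$ are $k$-sparse. In particular, it contains every positive semidefinite matrix supported on a chordal graph whose cliques have size at most $k$.*

(ii) *Let $0\preceq\Omega\preceq\kappa I$ have at most $\Delta$ nonzero off-diagonal entries per row, and let $\Omega\succeq\lambda\operatorname{diag}(\Omega)$ for some $\lambda\ge0$. Then $\Omega\in\mathcal C_{2,R}$ with $R=1+2\Delta\min(\kappa,1/\lambda)$.*

*Proof.* For (i), take $\Omega_-=0$. A positive semidefinite matrix supported on a chordal graph is a sum of positive semidefinite matrices supported on its cliques [16].

For (ii), take $\Omega_-=\Delta\operatorname{diag}(\Omega)$. Then $\Omega_+=\Omega+\Omega_-$ is the sum of the $2\times2$ principal submatrices over the related pairs, plus a nonnegative diagonal matrix. Finally, $\Omega_++\Omega_-=\Omega+2\Delta\operatorname{diag}(\Omega)\preceq R(I+\Omega)$. ∎

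Part (i) covers unknown forests, small clusters, and narrow bands in an unknown order, including singular ones.

### 3.2. Optimization Algorithm

Let $C_0$ be a sufficiently large absolute constant. Set
$$L=\log(4N\kappa),\qquad w=2r\sqrt{N\log(2d)},\qquad \delta_*=C_0L^2R\sqrt{km/N}+w/N,$$
$$\delta_t=\frac1{144}\Big(1-\frac1{288L}\Big)^t,\qquad \nu_t=\frac{\delta_tN}{m},\qquad \sigma_t^2=\frac{C_0L^3\delta_t}{\delta_*},\qquad \epsilon^2=\frac{\delta_*}{L}.$$
If $\delta_*>\delta_0$, return the prediction $\hat F=y$ and the relationship $\hat\Omega=\kappa I$. Otherwise let $T$ be the largest $t$ with $\delta_t\ge\delta_*$. Then $T\le288L^2$, $\delta_T\le2\delta_*$, $\epsilon\le1/2$, and $R,1/\epsilon\le N$. For $t\le T$ we also have
$$\sigma_t\ge1,\qquad \delta_t\nu_t\ge C_0\,kL\,R^2\sigma_t^2,\qquad \delta_tN\ge\max(1,w).\tag{1}$$

Start from $\Omega_0=\kappa I$. In round $t$, write $V_t=V(\Omega_t)$ and $\Sigma_t=I+\Omega_t$, and define
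$$A_t(\Omega)=V_t^{-1/2}\mathcal X(\Omega)V_t^{-1/2},\qquad S_t(\Omega)=I+V_t^{-1/2}V(\Omega)V_t^{-1/2},$$
$$a_t(\Omega)=\operatorname{tr}A_t(\Omega),\qquad \ell_t(\Omega)=\operatorname{tr}(\Sigma_t^{-1}\Omega),\qquad p_t(\Omega)=\delta_ta_t(I+\Omega)+\nu_t\ell_t(I+\Omega).$$
For $x\in\mathbb R^N$, put $e(P)=x-V_t^{-1/2}\mu(P)$ and let $(\check\Omega,\check P)$ solve the convex problem
$$\min_{\Omega\in\mathcal C_{k,R},\ P\in\mathcal P}\ e(P)^\top S_t(\Omega)^{-1}e(P)+\tfrac12a_t(\Omega)+\nu_t\ell_t(\Omega).\tag{2}$$
Its first term is a weighted squared loss plus a penalty of the form $\operatorname{tr}(H\Omega^{-1}H^\top)$, minimized over $H$. Define the residual map $f_t(x)=S_t(\check\Omega)^{-1}e(\check P)$.

For $t=0,\dots,T-1$, perform three steps.

1. **Fit.** Draw fresh independent $\zeta_t,\xi_t\sim N(0,I_N)$, and compute $\tilde f_t=f_t(V_t^{-1/2}y+\zeta_t)+\sigma_t\xi_t$.
2. **Update.** With $c_t(\Omega)=\tfrac12a_t(\Omega)+\tilde f_t^\top A_t(\Omega)\zeta_t+4\nu_t\ell_t(\Omega)+p_t(\Omega)$, solve
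$$\Omega_t'=\arg\min_{\Omega\in\mathcal K}\ c_t(\Omega)-\log\det V(\Omega)-8\nu_t\log\det(I+\Omega).\tag{3}$$
3. **Compress.** Obtain $\Omega_{t+1}$ from $\Omega_t'$ by Lemma 1 below.

Finally, draw a fresh $\zeta_T\sim N(0,I_N)$ and return $\hat\Omega=\Omega_T$ and
$$\hat F=y-V_T^{-1/2}\big[f_T(V_T^{-1/2}y+\zeta_T)+f_T(V_T^{-1/2}y-\zeta_T)\big].$$

The update discards the fitted covariance $\check\Omega$. It uses only the response of the residual to the probe $\zeta_t$, which Stein's identity ties to the true covariance. The noise $\xi_t$ and the compression keep that identity approximately valid when $y$ is reused.

### 3.3. Implementation Details

**Lemma 1.** *There is a deterministic polynomial-time procedure that takes $\Omega'\in\mathcal K$, together with its decomposition, and returns $\Omega''$ with*
$$\Omega'\preceq\Omega''\preceq\Omega'+\epsilon(I+\Omega').$$
*All its outputs lie in one fixed set of at most $e^{\mathcal E}$ matrices, where $\mathcal E\le CN\delta_*$.*

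*Proof.* We use the following theorem of [22]. Given $A=\sum_j\omega_j\omega_j^\top$ of order $m$ and $\eta\in(0,1)$, one can compute in polynomial time a nonnegative reweighting with at most $Cm/\eta^2$ terms whose sum lies between $(1-\eta)A$ and $(1+\eta)A$.

Apply it to $\Omega_+'$ and $\Omega_-'$ with $\eta=\epsilon/(8R)$. The reweighted vectors are $k$-sparse and have squared norm at most $4R\kappa$. Round their entries to a grid of mesh $(4N\kappa)^{-C}$, which changes the difference of the two sums by at most $\epsilon/16$ in norm. The resulting difference $\tilde\Omega$ satisfies
$$\pm(\tilde\Omega-\Omega')\preceq\tfrac{3\epsilon}{16}(I+\Omega').$$
Then $\Omega''=(1-\epsilon/4)^{-1}(I+\tilde\Omega)-I$ has the required bounds.

Each rounded vector has at most $e^{CkL}$ possible values. Hence $\mathcal E\le CmR^2kL/\epsilon^2=CmR^2kL^2/\delta_*\le CN\delta_*$. ∎

It follows that, in every round,
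$$0\preceq\Omega_t\preceq2\kappa I,\qquad I\preceq V_t\preceq3\kappa I,\qquad a_t(I)\le N,\qquad \ell_t(I)\le m.\tag{4}$$

Represent each of $\Omega_\pm$ by one positive semidefinite block for every $k$-subset of tasks. Problems (2) and (3) are then explicit convex programs of size $\mathrm{poly}(m^k,N,d)$. In (2), one may impose $\nu_t\ell_t(\Omega)\le1+\|x\|^2$. The ellipsoid method [23] solves both to accuracy $(4N\kappa)^{-C}$ with an expected $\mathrm{poly}(m^k,N,d,\log\kappa)$ real arithmetic operations.

This accuracy suffices. Problem (3) is strongly convex in $\Omega$, and its error fits in the gap between $3\epsilon/16$ and $\epsilon/4$ above. Problem (2) is strongly convex in the residual, by (7) below. Because of $\xi_t$, the laws of the exact and approximate $\tilde f_t$ differ in total variation by at most the residual error. Both losses in Theorem 1 have $L^2$ norm at most $CN\kappa$, so these errors change their expectations by at most $C$. We therefore analyse exact solutions.

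## 4. Properties

### 4.1. Basic Assumption

**Assumption 1.** *The responses are*
$$y_i=X_i^\top(H_i+P_i^*)+\varepsilon_i,\qquad i=1,\dots,m .$$
*The noise entries are independent $N(0,1)$. The rows of $H$ are independent $N(0,\Omega^*/\alpha)$ vectors, independent of the noise. The parameters $\Omega^*\in\mathcal K$ and $P^*\in\mathcal P$ are unknown, while $k,R,r,\kappa$ are known. Each row of $X_i$ has squared norm at most $n_i$.*

The last condition only fixes the units of $P^*$, and the factor $\alpha$ makes $\kappa$ a bound on the signal-to-noise ratio. The designs are otherwise arbitrary fixed matrices.

Write $V^*=V(\Omega^*)$, $\Sigma^*=I+\Omega^*$ and $\mu^*=\mu(P^*)$, so that $y\sim N(\mu^*,V^*)$. The prediction target is $F=y-\varepsilon$. The oracle knows $(\Omega^*,P^*)$ and uses the optimal rule
$$F^{\rm or}=\mathbb E[F\mid y]=y-V^{*-1}(y-\mu^*).$$
The regret of a possibly randomized predictor is
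$$\operatorname{Reg}(\hat F)=\mathbb E\|\hat F-F\|^2-\mathbb E\|F^{\rm or}-F\|^2=\mathbb E\|\hat F-F^{\rm or}\|^2 .$$

### 4.2. Theoretical Analysis

**Theorem 1.** *Under Assumption 1, the algorithm of Section 3.2 uses an expected $\mathrm{poly}(m^k,N,d,\log\kappa)$ operations and satisfies*
$$\operatorname{Reg}(\hat F)+\mathbb E\,D\big(V^*,V(\hat\Omega)\big)\ \le\ \mathcal B:=C\Big(L^3R\sqrt{kmN}+L\,r\sqrt{N\log(2d)}\Big).$$

Let $n=N/m$, and let $r=r_0\sqrt m$, which allows $\|P_i^*\|_1\le r_0$ for every task. The regret per sample is then $\tilde O\big((R\sqrt k+r_0)/\sqrt n\big)$. Task parameters are obtained by regressing each block of $\hat F$ on its design, which cannot increase the regret.

When the designs identify the relationship, it is estimated as well.

**Corollary 1.** *If, in addition, $X_iX_i^\top\succeq\lambda\alpha I$ for all $i$ and some $\lambda>0$, then*
$$\mathbb E\,D(\Omega^*+I/\lambda,\ \hat\Omega+I/\lambda)\le\mathcal B/d .$$

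*Proof.* Map the $i$-th block of a vector by $\sqrt\alpha(X_iX_i^\top)^{-1}X_i$, and add independent Gaussian noise of covariance $I/\lambda-\alpha(X_iX_i^\top)^{-1}$. For every $\Omega$, this sends $N(0,V(\Omega))$ to $d$ independent copies of $N(0,\Omega+I/\lambda)$. Apply the data processing inequality. ∎

**Theorem 2.** *Let $k\ge2$, $\kappa\ge2$, $d=n_i=n$ and $X_i=\sqrt n\,I$, with $m,n\ge C$. Under Assumption 1, every predictor, efficient or not, satisfies*
$$\sup_{\Omega^*\in\mathcal K,\ P^*\in\mathcal P}\operatorname{Reg}(\hat F)\ \ge\ c\min\big(R\sqrt{kmN},\,N,\,m^2\big).$$
*If $r\ge\sqrt{m/n}$, the supremum is also at least $c\min(r\sqrt N,N)$.*

The predictor $\hat F=y$ has regret at most $N$. If $r<\sqrt{m/n}$, then $r\sqrt N<m$ is dominated by $R\sqrt{kmN}$. So for $n\le m$, the two theorems determine the minimax regret on these designs up to logarithms.

## 5. Proofs and Analysis

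If $\delta_*>\delta_0$, then $\operatorname{Reg}(y)\le N$ and $D(V^*,V(\kappa I))\le NL$, and Theorem 1 holds. Assume from now on that $\delta_*\le\delta_0$.

Let $\mathcal T_t=(\Omega_0,\dots,\Omega_t)$ be the history. When a round is fixed we drop its index. We write
$$B=V^{-1/2}V^*V^{-1/2},\qquad S=I+B,\qquad \check S=S_t(\check\Omega),\qquad z=V^{-1/2}(y-\mu^*)+\zeta .$$
The quantities $f,\nabla f,\check\Omega,\check P$ are evaluated at $V^{-1/2}y+\zeta$. Progress is measured by
$$\Psi_t=D(V^*,V_t)+8\nu_tD(\Sigma^*,\Sigma_t).$$

### 5.1. Elementary properties

Put $\phi(b)=b-1-\log b$ and $\psi(b)=(b-1)^2/(b+1)$, so that $D(V^*,V)=\operatorname{tr}\phi(B)$. For $b\ge1/(3\kappa)$,
$$\psi(b)\le2\phi(b),\qquad \phi(b)\le3L\psi(b),\qquad b\le2+2\phi(b),\qquad b\le3+3\psi(b).\tag{5}$$
The first follows from $\phi(b)\ge(b-1)^2/(2\max(1,b))$. For the second, $\phi\le\psi$ when $b\ge1$, and $\phi(b)\le(\frac12+\log\frac1b)(1-b)^2$ when $b\le1$. The last two are direct.

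Next, let $A'\preceq A''\preceq(1+\epsilon)A'$ have order $n$, and let $0<\eta\le1$. Then
$$D(A,A'')\le(1+\eta)D(A,A')+2\epsilon^2n/\eta.\tag{6}$$
To see this, reduce to $A'=I$ and put $E=I-A''^{-1}$, so that $0\preceq E\preceq\epsilon I$. The increase in loss is
$$-\operatorname{tr}(AE)-\log\det(I-E)\le\operatorname{tr}((I-A)_+E)+\epsilon^2n\le\epsilon\sqrt{2nD(A,I)}+\epsilon^2n,$$
and (6) follows by the arithmetic–geometric mean inequality.

**Lemma 2.** *The map $f$ is well defined and 1-Lipschitz. Almost everywhere, its Jacobian is symmetric with $0\preceq\nabla f\preceq I$. At every input,*

(a) $f^\top A(\Omega^*-\check\Omega)f\le(\tfrac12a+\nu\ell)(\Omega^*-\check\Omega)$;

(b) $f^\top V^{-1/2}(\mu(\check P)-\mu^*)\ge0$;

(c) $f^\top A(\omega\omega^\top)f\le(\tfrac12a+\nu\ell)(\omega\omega^\top)$ *for every $k$-sparse $\omega$.*

*Proof.* A minimizer of (2) exists because $\ell$ is coercive on positive semidefinite matrices. We fix a measurable choice. The value of (2) equals
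$$\min_v\ \|x-v\|^2+\Gamma(v),\tag{7}$$
where $\Gamma(v)$ is the value of (2) at the input $v$ with $S_t(\Omega)$ replaced by $S_t(\Omega)-I$. At the minimizer, $x-v=f(x)$. The function $\Gamma$ is finite and convex. So $f$ is the identity minus a proximal map, which is the 1-Lipschitz gradient of a convex function [24].

Statements (a), (b) and (c) are the first-order conditions of (2) in the feasible directions $\Omega^*-\check\Omega$, $P^*-\check P$ and $\omega\omega^\top$. ∎

Define
$$J=\mathbb E[\nabla f\mid y,\mathcal T_t],\qquad G=2J-I .$$
Then $\|G\|\le1$, and Gaussian integration by parts gives $\mathbb E[\zeta f^\top\mid y,\mathcal T_t]=J$.

### 5.2. Concentration along sharing patterns

A single probe estimates $J$ well enough against the whole class.

**Lemma 3.** *Condition on $(y,\mathcal T_t)$. Fix a symmetric $M$ with $\|M\|\le5$ and a number $0\le\sigma'\le\sigma$. Put*
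$$Z(\Omega)=(f+\sigma'\xi)^\top A(\Omega)M\zeta-\operatorname{tr}(A(\Omega)MJ).$$
*There is a random $\chi\ge0$ such that $|Z(\Omega)|\le\chi\,p(\Omega)$ for all $\Omega\in\mathcal C_{k,R}$, and*
$$\mathbb E[\chi^2\mathbf 1\{\chi>1\}]\le(4N\kappa)^{-20}.$$

*Proof.* Let $q=20kL$. By (1), $q\le\nu$. Fix a $k$-sparse $\omega$, and abbreviate by $A,a,\ell$ the values of these maps at $\omega\omega^\top$.

The Cauchy–Schwarz inequality gives $\omega\omega^\top\preceq\ell\Sigma$. Hence $\mathcal X(\omega\omega^\top)\preceq\ell\mathcal X(\Sigma)\preceq\ell V$, that is, $0\preceq A\preceq\ell I$. This is the step that uses the multi-task structure, and it holds for every design.

Put $\upsilon=\sqrt{\ell(a+\nu\ell)}$. Lemma 2(c) gives $\|Af\|\le\upsilon$. By Gaussian concentration, the $L^q$ norms of $\|A\xi\|$ and $\|AM\zeta\|$ are at most $C(\|A\|_F+\sqrt q\|A\|)\le C\upsilon$.

The variable $Z(\omega\omega^\top)$ is centred. Its gradient in $(\zeta,\xi)$ has norm at most
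$$5\|Af\|+5\sigma\|A\xi\|+2\sigma\|AM\zeta\| .$$
For a locally Lipschitz function $g$ of a standard Gaussian vector, $\|g-\mathbb Eg\|_{L^q}\le C\sqrt q\,\|\nabla g\|_{L^q}$ [25]. Also $\upsilon\le(\delta a+\nu\ell)/\sqrt{\delta\nu}$. Therefore
$$\|Z(\omega\omega^\top)\|_{L^q}\le C\sigma\sqrt{q/(\delta\nu)}\ (\delta a+\nu\ell).$$

Let $\chi_0$ be the supremum of $|Z(\omega\omega^\top)|/(\delta a+\nu\ell)$ over nonzero $k$-sparse $\omega$. The denominator is a positive definite quadratic form in $\omega$. On each support of size $k$, take a $1/4$-net of its unit sphere with at most $9^k$ points. The supremum is at most twice the maximum over these nets [26]. Since $(9m)^k\le e^q$, we obtain from (1) that
$$\|R\chi_0\|_{L^q}\le CR\sigma\sqrt{q/(\delta\nu)}\le C/\sqrt{C_0}\le e^{-1}.$$

Set $\chi=R\chi_0$. Then $\mathbb E[\chi^2\mathbf 1\{\chi>1\}]\le\mathbb E\chi^q\le e^{-q}$. For $\Omega\in\mathcal C_{k,R}$, linearity gives
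$$|Z(\Omega)|\le\chi_0\,(\delta a_t+\nu\ell_t)(\Omega_++\Omega_-)\le\chi\,p(\Omega).\qquad∎$$

### 5.3. The cost of reusing the data

**Lemma 4.** *There is a random vector $s_t=s_t(y,\mathcal T_t)$ such that, for every vector field $g(y,\mathcal T_t)$ that is Lipschitz in $y$,*
$$\mathbb E\langle y-\mu^*,g\rangle=\mathbb E\operatorname{tr}(V^*\nabla_yg)+\mathbb E\,s_t^\top V^*g.\tag{8}$$
*Moreover,*
$$\mathcal I_t:=\mathbb E\,s_t^\top V^*s_t\le\sum_{j<t}\sigma_j^{-2}\big(4\mathcal E+2\,\mathbb E\Psi_j\big).\tag{9}$$

*Proof.* The matrix $\Omega_{j+1}$ takes finitely many values and is a function of $(\Omega_j,\zeta_j,\tilde f_j)$. Given $\Omega_j$ and $\zeta_j$, the data enter only through the mean of the Gaussian vector $\tilde f_j$. Differentiating its density, and using dominated convergence in $\zeta_j$, gives
$$\nabla_y\mathbb P(\Omega_{j+1}=\Omega\mid y,\mathcal T_j)=\sigma_j^{-1}V_j^{-1/2}\,\mathbb E[U_j\mathbf 1\{\Omega_{j+1}=\Omega\}\mid y,\mathcal T_j],$$
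where $U_j=(\nabla f_j)\xi_j$. So the gradient of $\log\mathbb P(\mathcal T_t\mid y)$ is
$$s_t=\sum_{j<t}\sigma_j^{-1}V_j^{-1/2}v_j,\qquad v_j=\mathbb E[U_j\mid y,\mathcal T_{j+1}].$$
Apply Gaussian integration by parts to the finite sum $\sum_{\mathcal T}g(y,\mathcal T)\,\mathbb P(\mathcal T\mid y)$. This proves (8).

Now condition on $(y,\mathcal T_j)$. The matrix $\nabla f_j$ has norm at most one and is independent of $\xi_j$. So $U_j$ is centred, has covariance at most $I$, and satisfies $\mathbb Ee^{\langle\theta,U_j\rangle}\le e^{\|\theta\|^2/2}$. In particular, $v_j$ is centred and $\mathbb Ev_jv_j^\top\preceq I$.

Consider a value of $\Omega_{j+1}$ of probability $\pi>0$, on which $v_j=\theta$. Jensen's inequality gives $\pi e^{\|\theta\|^2}\le e^{\|\theta\|^2/2}$, so $\|\theta\|^2\le2\log(1/\pi)$. Averaging gives $\mathbb E\|v_j\|^2\le2\mathcal E$.

Since $B_j\preceq2I+(B_j-2I)_+$, these two bounds and (5) yield
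$$\mathbb E[v_j^\top B_jv_j\mid y,\mathcal T_j]\le4\mathcal E+\operatorname{tr}(B_j-2I)_+\le4\mathcal E+2D(V^*,V_j).$$
The summands of $s_t$ are martingale differences given $y$, and (9) follows. ∎

### 5.4. Progress in one round

Let $u=f-S^{-1}z$ be the error of the residual, and define
$$\rho=\mathbb E\,u^\top Su,\qquad h=\mathbb E\operatorname{tr}\psi(B),\qquad \gamma=\mathbb E\operatorname{tr}((B-I)G),$$
$$\mathsf g=\mathbb E\|G\|_F^2,\qquad \beta=\mathbb E\,\ell(\Sigma^*).$$
The next lemma shows that $G$ is a descent direction for Stein's loss, up to errors.

**Lemma 5.** *For every $t\le T$,*
$$\gamma\le-\mathsf g-\rho+\mathcal I+2\nu\beta+C\delta N,\tag{10}$$
$$\gamma\le2\rho-h/2.\tag{11}$$

*Proof.* **Step 1: optimality and Stein's identity.** Expanding the definition of $u$ gives
$$u^\top Su=f^\top Sf-\langle f,z\rangle-\langle u,z\rangle .$$
We have $z=\check Sf+V^{-1/2}(\mu(\check P)-\mu^*)$, so Lemma 2(b) gives $\langle f,z\rangle\ge f^\top\check Sf$. Since $S-\check S=A(\Omega^*-\check\Omega)$, Lemma 2(a) then gives
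$$f^\top Sf-\langle f,z\rangle\le\tfrac12\operatorname{tr}(S-\check S)+\nu\ell(\Omega^*)-\nu\ell(\check\Omega).$$

Apply (8) to $g=V^{-1/2}\mathbb E[u\mid y,\mathcal T_t]$, which satisfies $\mathbb E\,g^\top V^*g\le\rho$. We obtain
$$\mathbb E\langle u,z-\zeta\rangle\ge\mathbb E\operatorname{tr}(B(J-S^{-1}))-\sqrt{\rho\mathcal I}.$$
Also $\mathbb E\langle u,\zeta\rangle=\mathbb E\operatorname{tr}(J-S^{-1})$. Adding the two gives $\mathbb E\langle u,z\rangle\ge\mathbb E\operatorname{tr}(SJ)-N-\sqrt{\rho\mathcal I}$.

Combine these bounds, using $2\operatorname{tr}(SJ)-\operatorname{tr}S=\operatorname{tr}((B-I)G)+2\operatorname{tr}G$ and $2\sqrt{\rho\mathcal I}\le\rho+\mathcal I$. The result is
$$\gamma\le\mathbb E[2N-2\operatorname{tr}G-\operatorname{tr}\check S]-\rho+\mathcal I+2\nu\beta-2\nu\,\mathbb E\ell(\check\Omega).\tag{12}$$

**Step 2: a lower bound on $\operatorname{tr}\check S$.** Take $M=2I-2G+G^2$, which is determined by $(y,\mathcal T_t)$. It satisfies $I\preceq M\preceq5I$ and
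$$MJ=I-\tfrac12G^2(I-G)\preceq I .$$
Multiply the identity $\check Sf=V^{-1/2}(y-\mu(\check P))+\zeta$ by $M\zeta$ and take expectations:
$$\mathbb E\,f^\top\check SM\zeta=\mathbb E\operatorname{tr}M-\mathbb E\langle\mu(\check P),V^{-1/2}M\zeta\rangle\ge\mathbb E\operatorname{tr}M-5w .$$
For the inequality, let $b_i$ be the $i$-th block of $V^{-1/2}M\zeta$. The inner product is at most $r(\sum_i\|X_ib_i\|_\infty^2)^{1/2}$. Each entry of $X_ib_i$ is conditionally centred Gaussian with variance at most $25n_i$, so $\mathbb E\|X_ib_i\|_\infty^2\le100\,n_i\log(2d)$.

On the other hand, $\check S=I+V^{-1}+A(\check\Omega)$. With $Z$ from Lemma 3 for this $M$ and $\sigma'=0$,
$$\mathbb E\,f^\top\check SM\zeta=\mathbb E\operatorname{tr}(\check SMJ)+\mathbb EZ(\check\Omega)\le\mathbb E\operatorname{tr}\check S+\mathbb E[\chi\,p(\check\Omega)].$$
Comparing the minimizer of (2) with $(0,P^*)$, and using (4), gives $p(\check\Omega)\le N+\|z\|^2$. This has $L^2$ norm at most $CN\kappa$. By Lemma 3 and Cauchy–Schwarz, $\mathbb E[\chi p(\check\Omega)]\le\mathbb Ep(\check\Omega)+C$.

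Moreover, $p(\check\Omega)\le\delta\operatorname{tr}\check S+\nu\ell(\check\Omega)+2\delta N$. With (1), we conclude that
$$(1+\delta)\,\mathbb E\operatorname{tr}\check S\ge\mathbb E\operatorname{tr}M-\nu\,\mathbb E\ell(\check\Omega)-C\delta N .$$
Since $0\le\operatorname{tr}M\le5N$, the factor $1+\delta$ can be removed by enlarging $C$. Substitute this bound into (12), and use $\operatorname{tr}M=2N-2\operatorname{tr}G+\|G\|_F^2$. This proves (10).

**Step 3: proof of (11).** Conditionally on $(y,\mathcal T_t)$, we have $\mathbb E\,u\zeta^\top=J-S^{-1}$. Projecting $u$ on the linear functions of $\zeta$ gives $\mathbb E\,uu^\top\succeq(J-S^{-1})^2$. Hence $\rho\ge\mathbb E\|S^{1/2}(J-S^{-1})\|_F^2$.

Now $G=2(J-S^{-1})-(B-I)S^{-1}$ and $\|(B-I)S^{-1/2}\|_F^2=\operatorname{tr}\psi(B)$. By Cauchy–Schwarz,
$$\gamma\le2\sqrt{h\rho}-h\le2\rho-h/2.\qquad∎$$

Put $\Theta=I+G/2$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
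$$0\le\mathbb E\,D(B,\Theta^{-1})\le\mathbb E\,D(V^*,V)+\gamma/2+\mathsf g/4.\tag{13}$$

**Lemma 6.** *For every $t<T$,*
$$\mathbb E\Psi_{t+1}\le\Big(1-\frac1{144L}\Big)\mathbb E\Psi_t+C(\mathcal I_t+\delta_tN).$$

*Proof.* Let $\Omega'$ solve (3), and put $V'=V(\Omega')$, $\Sigma'=I+\Omega'$ and
$$\Psi'=D(V^*,V')+8\nu D(\Sigma^*,\Sigma').$$
The first-order condition of (3) in the direction $\Omega^*-\Omega'$ is
$$\operatorname{tr}(V'^{-1}V^*)-N+8\nu\big(\operatorname{tr}(\Sigma'^{-1}\Sigma^*)-m\big)\le c_t(\Omega^*)-c_t(\Omega').$$

Apply Lemma 3 with $M=I$ and $\sigma'=\sigma$. Since $\Theta=I/2+J$, on the event $\chi\le1$ every $\Omega\in\mathcal K$ satisfies
$$0\le c_t(\Omega)-\operatorname{tr}(\Theta A(\Omega))-4\nu\ell(\Omega)\le2p(\Omega).$$
Insert this in the first-order condition, and add the log-determinant terms of $\Psi'$ to both sides. With $B'=V^{-1/2}V'V^{-1/2}$, this gives
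$$\Psi'\le D(B,\Theta^{-1})-D(B',\Theta^{-1})+8\nu\big[D(\Sigma^*,2\Sigma)-D(\Sigma',2\Sigma)\big]+2p(\Omega^*).$$
Drop the two subtracted losses. The remaining right side is always nonnegative, and $\Psi'\le CN\kappa$ always. As $\mathbb P(\chi>1)\le(4N\kappa)^{-20}$,
$$\mathbb E\Psi'\le\mathbb E\big[D(B,\Theta^{-1})+8\nu D(\Sigma^*,2\Sigma)+2p(\Omega^*)\big]+C .$$

We bound the three terms in turn.

- Two thirds of (10) plus one third of (11) gives
$$\gamma/2+\mathsf g/4\le-h/12+\mathcal I/3+\tfrac23\nu\beta+C\delta N,$$
which we insert in (13).
- We have $D(\Sigma^*,2\Sigma)=D(\Sigma^*,\Sigma)-\frac12\ell(\Sigma^*)+m\log2$.
- Since $\mathcal X(\Sigma^*)\preceq V^*$, (5) gives $\mathbb Ep(\Omega^*)\le\delta\,\mathbb E\operatorname{tr}B+\nu\beta\le3\delta(N+h)+\nu\beta$.

Using $\delta\le1/144$ and $\nu m=\delta N$, we obtain
$$\mathbb E\Psi'\le\mathbb E\Psi_t-h/24-\nu\beta+C(\mathcal I+\delta N).$$
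By (4) and (5), $\mathbb E\Psi_t\le3Lh+8\nu\beta+8L\delta N$. Therefore
$$\mathbb E\Psi'\le\Big(1-\frac1{72L}\Big)\mathbb E\Psi_t+C(\mathcal I+\delta N).$$

It remains to account for compression. Lemma 1 gives $\Sigma'\preceq\Sigma_{t+1}\preceq(1+\epsilon)\Sigma'$. As $\mathcal X(\Sigma')\preceq V'$, it also gives $V'\preceq V_{t+1}\preceq(1+\epsilon)V'$. Apply (6) to both losses with $\eta=1/(144L)$, and use $\nu_{t+1}\le\nu_t$. Then $\Psi_{t+1}\le(1+\eta)\Psi'+C\delta_*N$, and the lemma follows. ∎

### 5.5. Proof of Theorem 1

The constants in Lemmas 1, 5 and 6 do not depend on $C_0$, once $C_0$ is large enough for Lemma 3. We show by induction that, for an absolute constant $C_1\ge288$ and all $t\le T$,
$$\mathbb E\Psi_t\le C_1LN\delta_t,\qquad \mathcal I_t\le N\delta_*.\tag{14}$$

At $t=0$ we have $\mathcal I_0=0$. Since $\Omega^*\preceq\Omega_0$, we also have $\Psi_0\le(N+8\nu_0m)L\le2NL=288LN\delta_0$.

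Suppose (14) holds up to round $t<T$. If $C_1$ is a large enough multiple of the constant in Lemma 6, then
$$\mathbb E\Psi_{t+1}\le\Big(1-\frac1{144L}\Big)C_1LN\delta_t+2CN\delta_t\le C_1LN\delta_{t+1}.$$
With $C_1$ now fixed, (9) gives
$$\mathcal I_{t+1}\le\sum_{j\le t}\frac{\delta_*\,(CN\delta_*+2C_1LN\delta_j)}{C_0L^3\delta_j}\le\frac{288(C+2C_1)}{C_0}N\delta_* .$$
This is at most $N\delta_*$ for large $C_0$, which proves (14). In particular, $\mathbb E\,D(V^*,V_T)\le CLN\delta_*$.

Now take $t=T$. By (13), $-\gamma-\mathsf g\le2\,\mathbb ED(V^*,V)$. By (5), $\beta\le2m+2\,\mathbb ED(\Sigma^*,\Sigma)$ and $h\le2\,\mathbb E\Psi_T$. So (10) and (14) give
$$\rho+h\le CLN\delta_* .$$

Let $u_+$ and $u_-$ be the values of $u$ for the probes $\zeta_T$ and $-\zeta_T$. Put
$$z_0=V^{*-1/2}(y-\mu^*),\qquad Q=2V^{*1/2}(V^*+V)^{-1}V^{*1/2}-I .$$
The terms $\pm S^{-1}\zeta_T$ cancel in $\hat F$, so
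$$V^{*1/2}(F^{\rm or}-\hat F)=V^{*1/2}V^{-1/2}(u_++u_-)+Qz_0 .$$
The first term on the right has mean square at most $4\rho$, because $B\preceq S$.

The eigenvalues of $Q$ are $(b-1)/(b+1)$, where $b$ runs over the eigenvalues of $B$. Hence $\mathbb E\operatorname{tr}Q^2\le h$. Applying (8) to $g=V^{*-1/2}Q^2z_0$ gives
$$\mathbb E\|Qz_0\|^2\le h+\big(\mathcal I_T\,\mathbb E\|Qz_0\|^2\big)^{1/2},$$
so $\mathbb E\|Qz_0\|^2\le2h+\mathcal I_T$.

Since $V^*\succeq I$, we conclude that
$$\operatorname{Reg}(\hat F)\le8\rho+4h+2\mathcal I_T\le CLN\delta_* .$$
Substituting the definition of $\delta_*$ gives the stated bound. The running time was established in Section 3.3. ∎

### 5.6. Proof of Theorem 2

**Construction.** Take $P^*=0$. For a small absolute constant $c_1$, set
$$b_0=\big\lfloor c_1\min(R\sqrt{kn},n,m)\big\rfloor,\qquad k'=\min(\lfloor k/2\rfloor,b_0),$$
$$g=\lfloor b_0/k'\rfloor,\qquad b=gk',\qquad \tau=c_1/\sqrt n .$$
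Then $b_0/2\le b\le b_0$ and $g\sqrt{k'}\le R\sqrt{3n}$. Form $\lfloor m/(2b)\rfloor$ independent groups of $2b$ tasks, and give the remaining tasks variance zero. Within a group, use
$$\Omega_E=\begin{pmatrix}I&\tau E\\ \tau E^\top&I\end{pmatrix},\qquad E\in\{\pm1\}^{b\times b}.$$

Divide $E$ into $g^2$ blocks $E_{uv}$ of order $k'$. Call $E$ good if $\|E\|\le C\sqrt b$ and, along every block row and block column, the norms $\|E_{uv}\|$ sum to at most $Cg\sqrt{k'}$.

The norm of a uniformly random sign matrix of order $j$ has sub-Gaussian norm at most $C\sqrt j$ [26]. So for large $C$, each of the $2g$ sums violates its bound with probability at most $e^{-5g}$, and at least half of all sign matrices are good.

**Membership.** For good $E$ and small $c_1$, we have $I/2\preceq\Omega_E\preceq3I/2$. Split each symmetrized block $\tau E_{uv}$ into its positive and negative parts. Both lie in $\mathcal F_k$, and their sum is at most $\tau\|E_{uv}\|I$ on the $2k'$ tasks involved. Assigning the identity to $\Omega_+$ gives
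$$\Omega_++\Omega_-\preceq(1+C\tau g\sqrt{k'})I\preceq\tfrac32RI\preceq R(I+\Omega_E).$$
So every choice of good matrices for the groups yields an element of $\mathcal K$.

**Testing.** A Hamming ball of radius $b^2/4$ contains at most a fraction $e^{-b^2/8}$ of the sign matrices. We can therefore choose at least $e^{b^2/8}/2$ good matrices at pairwise distance at least $b^2/4$. Draw one of them uniformly and independently for each group.

The responses of a group form an $n\times2b$ matrix $Y$ with independent $N(0,I+\Omega_E)$ rows. The Kullback–Leibler divergence between any two choices is at most $Cn\tau^2b^2=Cc_1^2b^2$. The integer $b$ is large because $m,n\ge C$. By Fano's inequality [27], any rule misidentifies $E$ with probability at least $1/2$.

Since $b\le c_1n$, we have $Y^\top Y\succeq nI/4$ with probability at least $3/4$ [26]. On this event, the oracle predictions $Y-Y(I+\Omega_E)^{-1}$ for two distinct choices are at squared distance at least $cn\tau^2b^2\ge cb^2$.

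Decode $E$ from $\hat F$ by the nearest oracle prediction. With probability at least $1/4$, the decoder errs and the separation holds. So the group contributes average regret at least $cb^2$. Summing over the groups gives $cmb$, which is the first claim.

**Exclusive features.** Take $\Omega^*=0$, so that $F^{\rm or}=\mu^*$. Let $s=\min(n,\lfloor r\sqrt{n/m}\rfloor)\ge1$. Give the first $s$ entries of every $P_i^*$ independent uniform values $\pm n^{-1/2}$, and set the others to zero. Then $\|P^*\|_{1,2}\le r$.

The predictor must now estimate $ms$ independent signs in unit Gaussian noise. Its Bayes risk is at least $cms\ge c\min(r\sqrt N,N)$. ∎

## 6. Discussion

The multi-task structure enters the proof twice. A relationship matrix can be compressed to a number of sharing patterns proportional to $m$, and this compression is valid for all designs at once. Also, the leverage of a pattern among the tasks bounds its influence on the responses. Together these facts replace the eigenvalue conditions of earlier analyses.

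There are several limitations.

- The shared parameters and the noise are Gaussian. The noise variance and the class parameters are known, and the prediction error is measured in sample.
- We do not claim to recover the zero pattern of $\Omega^*$ or $P^*$, which arbitrary designs need not identify.
- The running time is exponential in $k$, and we have not optimized the constants or the logarithms. The algorithm has not been tested experimentally.
- The rate is optimal for the whole class. Subclasses with very few nonzero entries may allow faster rates.
- For a singular sparse matrix on a non-chordal graph, Proposition 1 gives only $R=O(\Delta\kappa)$. We do not know whether all such matrices can be learned efficiently with logarithmic dependence on $\kappa$.

## 7. Conclusion

We studied the Gaussian model in which task parameters split into shared knowledge and exclusive features. When knowledge is shared in groups of bounded size and each exclusive part has bounded $l_1$-norm, a polynomial-time learner approaches the in-sample accuracy of the oracle from polylogarithmically many samples per task, for every normalized design. Its regret $\tilde O(R\sqrt{kmN}+r\sqrt N)$ is optimal up to logarithms, in the worst case over designs, when there are at least as many tasks as samples per task.
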